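# Possible shapes and worst-case size of the mean–variance efficient frontier with a drawdown constraint in finite markets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Efficient frontier; Drawdown constraint; Incomplete market; Pricing kernel; Portfolio selection

**Abstract.** This paper studies the one-period mean–variance model in which the portfolio return may not fall below a constant floor. We assume that: (1) there are finitely many states and no arbitrage; (2) there is a risk-free security whose return exceeds the floor; (3) some security has a nonzero risk premium. First, we determine exactly which curves are efficient frontiers of complete markets, and show that they correspond one-to-one to the distributions of the pricing kernel. Then we drop completeness and again obtain a necessary and sufficient condition. Moreover, with $m$ states and $n\ge2$ non-redundant risky securities, we prove that the largest possible number of segments lies between $(m/(6\rho))^\rho$ and $(44m/\rho)^\rho$, where $\rho=\min\{m-n,\lfloor n/2\rfloor\}$. Finally, an example shows that one missing security can destroy the smoothness of the frontier.

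## 1. Introduction

Since Markowitz [1], the efficient frontier has been the standard summary of the trade-off between risk and return. Markowitz [2] shows that, under linear constraints, the minimum variance is a piecewise quadratic function of the mean. Dybvig [3] and Vörös et al. [4] study the kinks that restrictions on short sales can produce.

Many investors require that the return be at least a given floor in every state. Alexander and Baptista [5] add this drawdown constraint to the mean–variance model with finitely many states and obtain fund separation results. In continuous time, Korn and Trautmann [6] and Bielecki et al. [7] find that the optimal nonnegative wealth in a complete market is a truncated affine function of the pricing kernel. A similar truncation appears in Hansen and Jagannathan [8].

Related questions arise in parametric optimization. Gärtner et al. [9] and Mairal and Yu [10] construct exponentially long solution paths for support vector machines and the lasso. Schmelzer and Hastie [11] identify constrained lasso paths with mean–variance paths. Amenta and Ziegler [12] determine the order of the largest planar projection of a polytope in fixed dimension. Michini and Wang [13] bound the number of regions of parametric linear programs by hyperplane arrangements. Hempel et al. [14] construct parametric quadratic programs with prescribed solutions. Our problem differs in that the objective and the constraints cannot be chosen separately: the same state returns generate the mean, the covariance and every inequality.

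The closest work is Yao et al. [15]. For a complete, arbitrage-free market with finitely many states, they prove that the frontier is continuous and convex. They also prove that it consists of finitely many smoothly joined hyperbola and line segments, with the line segments confined to at most one subinterval. This theorem leaves open which such curves occur, what happens without completeness, and how large the number of segments can be.

Our contributions, under Assumptions 1 and 2 below, are as follows.

1. We characterize the frontiers of complete markets and recover the distribution of the pricing kernel from the frontier (Theorem 1).
2. We characterize the frontiers of all finite markets, complete or not (Theorem 2).
3. We determine the worst-case number of segments up to a factor $C^\rho$, with $C$ an absolute constant (Theorem 3). It is $\Theta(m^{k+1})$ when a fixed number $k$ of securities is missing, and $\Theta(m^{\lfloor n/2\rfloor})$ when $n$ is fixed.

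The necessary conditions and the upper bounds use classical tools. The main new results are the two converses and the matching lower bounds.

## 2. Notation, assumptions and the model

There are $m$ states, each with positive probability. Random variables are identified with vectors in $\mathbb R^m$, with inner product $E[xy]$. A dot and $|\cdot|$ denote the ordinary Euclidean product and norm, and $x_+=\max\{x,0\}$.

There is a risk-free security with return $r_f$; in a complete market it can always be replicated. After redundant securities are removed, there are $n$ risky securities with linearly independent excess returns $X=(X_1,\dots,X_n)$. Short sales are allowed. Put
$$L=\{w\cdot X:w\in\mathbb R^n\}.$$
A portfolio return $r_p\in r_f+L$ is feasible if $r_p\ge d$ in every state.

**Assumption 1.** There is no arbitrage: $L\cap\mathbb R^m_+=\{0\}$.

**Assumption 2.** $d<r_f$ and $E[X]\ne0$.

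If Assumption 2 fails, the efficient frontier is empty or a single point. From now on, a *market* satisfies both assumptions. Since $1\notin L$, the number $k=m-n-1$ of missing securities is nonnegative. The market is complete exactly when $k=0$.

We normalize by setting
$$y=\frac{r_p-d}{r_f-d},\qquad t=\frac{E[r_p]-r_f}{r_f-d}.$$
The feasible set becomes $P=(1+L)\cap\mathbb R^m_+$. It is bounded by Assumption 1, so it is an $n$-dimensional polytope with at most $m$ facets. Let $T=\max_{y\in P}E[y]-1>0$. The model is
$$V(t)=\min\{\operatorname{Var}(y):y\in P,\ E[y]=1+t\},\qquad 0\le t\le T. \tag{1}$$
Its solution $y(t)$ is unique, because it minimizes $E[y^2]$ on a convex set.

The efficient portfolio with mean $r_f+(r_f-d)t$ has standard deviation $(r_f-d)\sqrt{V(t)}$. We therefore call $V$, together with its domain, the *frontier*. It does not depend on $d$, so all results below hold for every floor $d<r_f$.

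## 3. Basic properties of efficient portfolios

The two lemmas of this section are versions of standard facts (cf. [2,7,8]).

**Lemma 1.** *Each $y(t)$ has the form $(\lambda+\eta)_+$ with $\lambda\in\mathbb R$ and $\eta\in L^\perp$. Conversely, an element of $P$ of this form has the least variance among the elements of $P$ with the same mean. Any two such elements $y=(\lambda+\eta)_+$ and $\tilde y=(\tilde\lambda+\tilde\eta)_+$ satisfy*
$$(\tilde\lambda-\lambda)\,E[\tilde y-y]\ge E[(\tilde y-y)^2]. \tag{2}$$

**Proof.** The constraints are linear, so the Karush–Kuhn–Tucker conditions give $y(t)=\lambda+\eta+\nu$ with $\nu\ge0$ and $\nu\,y(t)=0$. This means $y(t)=(\lambda+\eta)_+$.

Conversely, let $y=(\lambda+\eta)_+\in P$ and $\nu=y-\lambda-\eta$. For any $\tilde y\in P$ we have $E[\eta(\tilde y-y)]=0$ and $E[\nu(\tilde y-y)]\ge0$. Hence
$$E[\tilde y^2]-E[y^2]\ge2\lambda E[\tilde y-y]+E[(\tilde y-y)^2].$$
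This proves optimality. Adding the same inequality with $y$ and $\tilde y$ exchanged gives (2). □

For a set $A$ of states, let $I_A$ be the set of $t\in[0,T]$ such that $y(t)$ is positive exactly on $A$. We call $A$ *essential* if $I_A$ has more than one point.

**Lemma 2.**

(i) *$V$ and $\sqrt V$ are convex and continuous.*

(ii) *If $A$ is essential, then $I_A$ is an interval. On it, $y(t)$ agrees with an affine map $y_A:\mathbb R\to1+L$ satisfying $E[y_A(t)]=1+t$.*

(iii) *If $A\subsetneq B$ are essential, the polynomials $\operatorname{Var}y_A(t)$ and $\operatorname{Var}y_B(t)$ are different.*

**Proof.** (i) Variance and standard deviation are convex, and so is $P$. A finite convex function on $[0,T]$ is upper semicontinuous. Compactness of $P$ gives lower semicontinuity.

(ii) Take two points of $I_A$. The corresponding vectors $\lambda+\eta$ are positive on $A$ and nonpositive elsewhere. Taking positive parts therefore commutes with their convex combinations, and Lemma 1 gives the claim.

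(iii) For $t\in I_B$, the vector $x=y_A(t)-y(t)$ is nonzero, lies in $L$, has mean zero and vanishes outside $B$. Thus $E[y(t)x]=E[(\lambda+\eta)x]=0$, and
$$\operatorname{Var}y_A(t)=\operatorname{Var}y_B(t)+E[x^2].\qquad\square$$

Consequently there is a unique partition $0=t_0<t_1<\dots<t_N=T$ such that $V=Q_i$ on $[t_{i-1},t_i]$, where the $Q_i$ are polynomials of degree at most two and $Q_i\ne Q_{i+1}$. These $N$ pieces are the *segments*. We use the same notation for any continuous piecewise quadratic function with finitely many pieces.

For each essential $A$, the interval $I_A$ lies in one segment, and every segment contains such an interval.

## 4. Characterization of the frontier in complete markets

In a complete market, $L^\perp$ is spanned by a unique $\xi>0$ with $E[\xi]=1$. This is the normalized *pricing kernel*. It is nonconstant by Assumption 2, and $P=\{y\ge0:E[\xi y]=1\}$.

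**Theorem 1.** *A function $V$ on $[0,T]$ is the frontier of a complete market if and only if*
$$V(t)=\sum_{j=0}^{N-1}\alpha_j(t-t_j)_+^2 \tag{3}$$
*for some $N\ge1$, some $0=t_0<\dots<t_N=T$ and some $\alpha_0,\dots,\alpha_{N-1}>0$. In that case $\xi$ takes exactly $N+1$ values. The frontier and the distribution of $\xi$ determine each other.*

**Proof.** *Necessity.* Let $\xi$ take the values $\xi_1>\dots>\xi_{N+1}>0$ with probabilities $p_1,\dots,p_{N+1}$. Put
$$g_i=(1,\xi_i)^\top,\qquad G_j=\sum_{i\ge j}p_ig_ig_i^\top,\qquad H_j=G_j^{-1}\quad(1\le j\le N).$$
For $\theta\ge\xi_N$, the vector
$$y_\theta=\frac{(\theta-\xi)_+}{E[\xi(\theta-\xi)_+]}$$
is optimal for its mean $s(\theta)$, by Lemma 1.

Set $\xi_0=\infty$. Between $\xi_j$ and $\xi_{j-1}$,
$$s'(\theta)=-\frac{\det G_j}{(E[\xi(\theta-\xi)_+])^2}<0.$$
Also $s(\infty)=1$ and $s(\xi_N)=1/\xi_{N+1}$. The latter is the largest mean in $P$, since $\xi_{N+1}E[y]\le E[\xi y]=1$. So the numbers $s_j=s(\xi_j)$ satisfy $1=s_0<\dots<s_N=1+T$.

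For $s\in[s_{j-1},s_j]$, the optimum has the form $y=(a+b\xi)\mathbf 1_{\{\xi\le\xi_j\}}$ with $G_j(a,b)^\top=(s,1)^\top$. Hence
$$V(s-1)+s^2=(s,1)H_j(s,1)^\top. \tag{4}$$
For $j=1$ the right side is $s^2+\alpha_0(s-1)^2$, where $\alpha_0=1/\operatorname{Var}\xi$.

For $1\le j<N$, the matrix $H_{j+1}-H_j$ is positive semidefinite of rank one, because $G_j-G_{j+1}$ is. Its quadratic form vanishes at $(s_j,1)$ by continuity of $V$. Therefore
$$H_{j+1}-H_j=\alpha_jc_jc_j^\top,\qquad c_j=(1,-s_j)^\top,\quad\alpha_j>0.$$
This proves (3) with $t_j=s_j-1$. It also shows that the distribution of $\xi$ determines $V$.

*Uniqueness.* The frontier determines $N$ and $\xi_{N+1}=1/(1+T)$. By (4) it also determines every $G_j$. The differences $G_j-G_{j+1}$ give $p_j$ and $\xi_j$ for $j<N$. The identity
$$G_N(-\xi_{N+1},1)^\top=p_N(\xi_N-\xi_{N+1})g_N$$
gives $\xi_N$ and $p_N$. The last probability follows by subtraction.

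*Sufficiency.* Given (3), define $s_j=1+t_j$, $c_j=(1,-s_j)^\top$ and the positive definite matrices
$$H_j=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\sum_{i=0}^{j-1}\alpha_ic_ic_i^\top\qquad(1\le j\le N).$$
On $[s_{j-1},s_j]$ write $H_j(s,1)^\top=(a(s),-b(s))^\top$. The functions $a$ and $b$ are continuous on $[1,s_N]$, and
$$a>0,\qquad b(1)=0,\qquad (b/a)'=\det H_j/a^2>0,\qquad sa-b>0.$$
Put $\xi_j=a(s_j)/b(s_j)$ for $1\le j\le N$ and $\xi_{N+1}=1/s_N$. It follows that $\xi_1>\dots>\xi_{N+1}>0$. Let $g_j=(1,\xi_j)^\top$.

Both $H_j^{-1}c_j$ and $g_j$ are orthogonal to $H_j(s_j,1)^\top$, so they are parallel. The Sherman–Morrison formula gives
$$H_j^{-1}-H_{j+1}^{-1}=p_jg_jg_j^\top\quad\text{with }p_j>0\qquad(j<N).$$
Moreover $g_N^\top H_Ng_{N+1}=0$. Hence
$$H_N^{-1}=p_Ng_Ng_N^\top+p_{N+1}g_{N+1}g_{N+1}^\top,$$
where $p_i=1/(g_i^\top H_Ng_i)>0$ for $i=N,N+1$. Thus $H_j^{-1}=\sum_{i\ge j}p_ig_ig_i^\top$ for every $j$.

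The first row of $H_1^{-1}$ is $(1,1)$, so $\sum p_i=\sum p_i\xi_i=1$. Take $N+1$ states with these probabilities and kernel values, and let $L=\{x:E[\xi x]=0\}$. By the first part, its frontier is given by (4) with our matrices $H_j$. Its junctions are determined by the differences $H_{j+1}-H_j$, and its largest mean is $s_N$. So its frontier is (3). □

**Remark 1.** Theorem 1 recovers the convexity and smoothness found in [15]. It also shows that $V''$ must jump upward at every junction, and that $N\le m-1$. Equality holds exactly when $\xi$ takes a different value in each state.

## 5. Characterization of the frontier in general markets

We first show that constraints can be added through rare states without changing the first two moments.

**Lemma 3.** *Let $Z$ be a finitely supported random vector in $\mathbb R^n$ with mean $\mu$ and positive definite covariance $\Sigma$. Let $a_1,\dots,a_f\in\mathbb R^n$. For small $\delta>0$ there is an affine map $\Phi_\delta$, tending to the identity as $\delta\to0$, with the following property. The mixture that gives weight $\delta$ to each $a_j$ and weight $1-f\delta$ to the law of $\Phi_\delta(Z)$ has mean $\mu$ and covariance $\Sigma$.*

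**Proof.** Put
$$\mu_\delta=\frac{\mu-\delta\sum a_j}{1-f\delta},\qquad \Sigma_\delta=\frac{\Sigma+\mu\mu^\top-\delta\sum a_ja_j^\top}{1-f\delta}-\mu_\delta\mu_\delta^\top.$$
These tend to $\mu$ and $\Sigma$. Take $\Phi_\delta(z)=\mu_\delta+\Sigma_\delta^{1/2}\Sigma^{-1/2}(z-\mu)$. □

The next lemma supplies the constraints to be added.

**Lemma 4.** *Let $0=t_0<\dots<t_N=T$ with $N\ge2$. Let $h$ be continuous and convex on $[0,T]$, zero on $[0,t_1]$, and positive and affine on $(t_1,t_2]$. Suppose $h^2$ is quadratic on each $[t_{i-1},t_i]$. Then there are a continuous curve $v:[0,T]\to\mathbb R^{N-1}_+$ with $|v|=h$ and a polyhedron $C\subset\mathbb R\times\mathbb R^{N-1}$ such that:*

(i) *$C$ contains every point $(t,v(t))$ and has the origin in its interior;*

(ii) *every $(s,z)\in C$ satisfies $s\le T$, and also $|z|\ge h(s)$ if $s\ge0$.*

**Proof.** For $2\le i\le N$, let $\ell_i^-$ and $\ell_i^+$ be the left and right tangent lines of $h$ at $t_i$, omitting $\ell_N^+$. Their slopes are positive. By convexity, the zeros of $\ell_2^-,\ell_2^+,\ell_3^-,\dots$ form a nondecreasing sequence. This sequence starts at $t_1>0$.

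*The curve.* Denote the standard basis of $\mathbb R^{N-1}$ by $e_2,\dots,e_N$. On $[0,t_2]$ put $v=he_2$. Whenever $v(t_i)$ has been defined, with $i\ge2$, put $u_i=v(t_i)/h(t_i)$.

On $[t_i,t_{i+1}]$, the quadratic $h^2-(\ell_i^+)^2$ is nonnegative and vanishes at $t_i$ together with its derivative. It therefore equals $\beta_i^2(t-t_i)^2$ for some $\beta_i\ge0$. Define
$$v(t)=\ell_i^+(t)u_i+\beta_i(t-t_i)e_{i+1},\qquad t_i\le t\le t_{i+1}. \tag{5}$$
Then $v$ is continuous, nonnegative and affine on each piece, and $|v|=h$. Differentiating $|v|=h$ at $t_i$ gives
$$u_i\cdot v=\ell_i^-\ \text{ on }[t_{i-1},t_i],\qquad u_i\cdot v=\ell_i^+\ \text{ on }[t_i,t_{i+1}]. \tag{6}$$

*Convexity of $F_i=u_i\cdot v$.* By (5), for $2\le j\le i$ the projection of $u_i$ onto the span of $e_2,\dots,e_j$ is a positive multiple of $u_j$. Together with (5) and (6), this gives
$$F_i=\begin{cases}0&\text{on }[0,t_1],\\ (u_i\cdot u_j)\,\ell_j^-&\text{on }[t_{j-1},t_j],\quad 2\le j\le i,\\ (u_i\cdot u_j)\,\ell_j^+&\text{on }[t_j,t_{j+1}],\quad i\le j<N.\end{cases}$$
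The $e_2$-coordinate of $v$ is positive on $(t_1,T]$, so $F_i>0$ there.

At a junction $\tau>t_1$, the left and right slopes of $F_i$ are $F_i(\tau)/(\tau-a)$ and $F_i(\tau)/(\tau-b)$. Here $a\le b<\tau$ are the zeros of the two tangent lines involved. Hence the slope does not decrease at $\tau$. It increases at $t_1$. So $F_i$ is convex, and (6) implies
$$u_i\cdot v(t)\ge\ell_i^\pm(t)\qquad(0\le t\le T). \tag{7}$$

*The polyhedron.* Define $C$ by $s\le T$ and all the inequalities $u_i\cdot z\ge\ell_i^\pm(s)$. Property (i) follows from (7) and $\ell_i^\pm(0)<0$.

Let $(s,z)\in C$. Property (ii) is trivial for $s\le t_1$. For $s\in[t_1,t_2]$ we have $|z|\ge u_2\cdot z\ge\ell_2^-(s)=h(s)$. For $s\in[t_i,t_{i+1}]$ with $i\ge2$, (6) gives
$$u_i\cdot(z-v(s))\ge0,\qquad u_{i+1}\cdot(z-v(s))\ge0.$$
Since $v(s)$ is a nonnegative combination of $u_i$ and $u_{i+1}$, we obtain $v(s)\cdot z\ge|v(s)|^2$. Thus $|z|\ge h(s)$. □

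**Theorem 2.** *A function $V$ on $[0,T]$, $T>0$, is the frontier of some market if and only if it is continuous, convex and piecewise quadratic with finitely many pieces $Q_1,\dots,Q_N$, and for some $\kappa>0$,*
$$Q_1(t)=\kappa t^2,\qquad Q_i(t)\ge\kappa t^2\quad\text{for all }t\in\mathbb R\text{ and all }i. \tag{8}$$
*In that case a market with $N$ risky securities suffices. The first segment of $\sqrt V$ is straight, and all the others are hyperbola segments.*

**Proof.** *Necessity.* Let $x^*$ minimize the variance over $\{x\in L:E[x]=1\}$, and put $\kappa=\operatorname{Var}x^*$. Then $\kappa>0$, since $1\notin L$. Every $x\in L$ satisfies $\operatorname{Var}x\ge\kappa(E[x])^2$. Applying this to $y_A(t)-1$ gives the inequalities in (8) for all real $t$. For small $t\ge0$ the vector $1+tx^*$ is feasible, so $Q_1=\kappa t^2$. The other conditions follow from Lemma 2.

If $Q_i$ has a real zero, (8) forces $Q_i=\tilde\kappa t^2$ for some $\tilde\kappa$. The convex function $\sqrt V$ vanishes at $0$ and agrees with $\sqrt{\tilde\kappa}\,t$ on $[t_{i-1},t_i]$. It therefore agrees with it on $[0,t_i]$, so $i=1$. For $i\ge2$ we thus have $Q_i=a(t-\tau)^2+b$ with $a,b>0$, and $\sqrt{Q_i}$ is a branch of a hyperbola.

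*Sufficiency.* Put $h(t)=\sqrt{V(t)-\kappa t^2}$, and suppose first that $N\ge2$. The square root of a quadratic that is nonnegative on $\mathbb R$ is convex. So $h$ is convex on each piece.

The polynomial $Q_2-\kappa t^2$ is nonzero, nonnegative and vanishes at $t_1$. Hence $h=\beta(t-t_1)$ on $[t_1,t_2]$ with $\beta>0$. Suppose $h$ is convex on $[0,t_i]$, where $2\le i<N$. Then $h(t_i)>0$, and $V'(t_i+)\ge V'(t_i-)$ implies $h'(t_i+)\ge h'(t_i-)$. By induction, $h$ is convex on $[0,T]$.

Take $v$ and $C$ from Lemma 4. If $N=1$, take $C=(-\infty,T]$ and omit $v$. Since the origin is interior, we can write
$$C=\{w\in\mathbb R^N:a_j\cdot w\ge-1,\ j=1,\dots,f\}.$$

Let $Z\in\mathbb R^N$ have independent two-valued coordinates with means $(1,0,\dots,0)$, variances $(\kappa,1,\dots,1)$ and common lower value $-\varepsilon<0$. Such coordinates exist: for mean $\mu\ge0$ and variance $\sigma^2$, the upper value is $\mu+\sigma^2/(\mu+\varepsilon)>0$. The origin is interior to the convex hull of the support of $Z$.

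The curve $\Gamma=\{(t,v(t)):0\le t\le T\}$ is compact and lies in $\mathbb R^N_+$. So for small $\varepsilon$ we have $w\cdot Z>-1$ in every state, for all $w\in\Gamma$.

Let $X$ have the mixture law of Lemma 3. For small $\delta$, the origin remains interior to the convex hull of the support, so there is no arbitrage. The feasible set $\{w:w\cdot X\ge-1\}$ then contains $\Gamma$ and is contained in $C$. For $w=(s,z)$,
$$E[w\cdot X]=s,\qquad \operatorname{Var}(w\cdot X)=\kappa s^2+|z|^2.$$
By Lemma 4, the largest feasible mean is $T$. The least variance at mean $t\in[0,T]$ is $\kappa t^2+h(t)^2=V(t)$. □

**Remark 2.** The number $\kappa^{-1/2}$ is the maximal Sharpe ratio. Condition (8) says that no hyperbola, even when continued beyond its own segment, exceeds this ratio.

## 6. The number of segments

Let $N(m,n)$ be the largest number of segments over all markets with $m$ states and $n$ risky securities. Splitting a state into two copies does not change the frontier, so $N(m,n)$ is nondecreasing in $m$.

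We need two constructions. The first chains several complete markets, so that the payoff in each one sets the budget of the next. It multiplies pieces by composing zigzag maps, as in Telgarsky [16]. It suppresses feedback by geometrically decreasing weights, a device used for quadratic programs by Fearnley et al. [17].

**Lemma 5.** *Let $n=n_1+\dots+n_D$ with positive integers $n_\ell$. Then $N(n+D,n)\ge n_1n_2\cdots n_D$.*

**Proof.** *Step 1: one block.* For $M\ge2$, choose $q\in\mathbb R^M$ with $0<q_1<\dots<q_M$ and $q\cdot1=1$. Put $\zeta(\gamma)=(1-\gamma q)_+$.

At the $M$ nodes $\gamma=0,1/q_M,\dots,1/q_2$, the vectors $\zeta(\gamma)$ have nested supports of sizes $M,M-1,\dots,1$. They are therefore linearly independent. Choose $b\in\mathbb R^M$ so that $b\cdot\zeta$ takes the values $1,0,1,0,\dots$ at these nodes. In particular $b\cdot1=1$.

The budget $q\cdot\zeta(\gamma)$ is positive and strictly decreasing on $[0,1/q_2]$. Define $\varphi$ by $\varphi(q\cdot\zeta(\gamma))=b\cdot\zeta(\gamma)$. The gaps between the nodes give consecutive open intervals of budgets $J_2<\dots<J_M$ in $(0,1)$. For a budget in $J_i$, the first $i$ coordinates of $1-\gamma q$ are positive and the others are negative. The map $\varphi$ sends each $J_i$ affinely onto $(0,1)$, with alternating orientation.

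*Step 2: composition.* Take $D$ blocks of sizes $n_\ell+1$, with data $q^\ell,b^\ell,\varphi_\ell,J^\ell_i$. For $\mathbf i=(i_1,\dots,i_D)$ with $2\le i_\ell\le n_\ell+1$, let $J(\mathbf i)$ be the set of $s$ such that
$$s_1=s\in J^1_{i_1},\qquad s_{\ell+1}=\varphi_\ell(s_\ell)\in J^{\ell+1}_{i_{\ell+1}}\quad(\ell<D).$$
These are $n_1\cdots n_D$ disjoint nonempty open intervals.

List them from left to right. Within $J^1_i$, the tails $(i_2,\dots,i_D)$ appear in the order belonging to blocks $2,\dots,D$, or in its reverse. The direction alternates with $i$. By induction, consecutive multi-indices differ in exactly one coordinate.

Let $A(\mathbf i)$ consist of the first $i_\ell$ states of each block $\ell$. Of any two consecutive sets $A(\mathbf i)$, one strictly contains the other.

*Step 3: the market.* Give each state of block $\ell$ a probability proportional to $\varepsilon^\ell$. Write $x=(x^1,\dots,x^D)$ and put
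$$L=\{x:\ q^1\cdot x^1=0,\quad q^{\ell+1}\cdot x^{\ell+1}=b^\ell\cdot x^\ell\ \ (\ell<D)\}.$$
The $D$ equations are independent, so $\dim L=n$. If $x\in L$ is nonnegative, then successively $x^1=0,\ x^2=0,\dots$. Thus there is no arbitrage.

Since $q^\ell\cdot1=b^\ell\cdot1=1$, the set $1+L$ is described by the same equations, with the first replaced by $q^1\cdot y^1=1$. For $\gamma\in\mathbb R^D$ and $\gamma_{D+1}=0$, define $z$ by
$$z^\ell=1-\gamma_\ell q^\ell+\varepsilon\gamma_{\ell+1}b^\ell.$$
For $x\in L$, the terms of $\sum_\ell\varepsilon^\ell(z^\ell-1)\cdot x^\ell$ cancel. Hence $z\in1+L^\perp$.

*Step 4: efficient portfolios.* Fix $\mathbf i$ and $s\in J(\mathbf i)$, and put $\hat z=z\mathbf 1_{A(\mathbf i)}$. Consider the following linear system in $\gamma$:
$$q^1\cdot\hat z^1=s,\qquad q^{\ell+1}\cdot\hat z^{\ell+1}=b^\ell\cdot\hat z^\ell\quad(\ell<D).$$
At $\varepsilon=0$ it is triangular with nonzero diagonal. By Steps 1 and 2, its solution makes $z$ positive on $A(\mathbf i)$ and negative elsewhere. Unique solvability and these strict signs persist for small $\varepsilon>0$.

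Then $y=z_+/s$ lies in $P$ and has the form in Lemma 1, with $\lambda=1/s>1$. Comparing it with the constant $1$ in (2) gives $E[y]\ge1$. So $y$ solves (1) for some $t$, and its support is $A(\mathbf i)$.

Choose two values of $s$ in every $J(\mathbf i)$. At $\varepsilon=0$ they give different ratios
$$\frac{y^1_2}{y^1_1}=\frac{1-\gamma_1q^1_2}{1-\gamma_1q^1_1}.$$
Hence one sufficiently small $\varepsilon$ works for all the chosen values and makes all the resulting vectors $y$ distinct. By (2), their means strictly decrease as $s$ increases. In particular $E[X]\ne0$.

It follows that every $A(\mathbf i)$ is essential, and that the intervals $I_{A(\mathbf i)}$ occur in the reverse order of the $J(\mathbf i)$. By Lemma 2(iii), consecutive ones lie in different segments. Since segments are intervals, all of them lie in different segments. □

The second construction serves when there are few securities. Its polytope is an explicit deformed product of polygons, in the manner of Amenta and Ziegler [12]. Passing from a large projection to a quadratic program follows an idea of Gärtner et al. [9]. Lemma 3 then turns the program into a market.

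**Lemma 6.** *Let $n\ge2$, $\rho=\lfloor n/2\rfloor$ and $M\ge3$ be integers. Then $N(\rho(M+8),n)\ge M^\rho-1$.*

**Proof.** Put $s_0=v_0=0$ and introduce variables $(s_\ell,v_\ell)$ for $1\le\ell\le\rho$. At stage $\ell$, abbreviate
$$s=s_{\ell-1},\quad v=v_{\ell-1},\quad x=4Ms_\ell,\quad z=(4M)^2v_\ell,\quad x_i=2i+(-1)^is.$$
Impose the $M+1$ linear inequalities
$$x_0\le x\le x_{M-1},\qquad z\ge v+(4i+2)x-4i(i+1)-2(-1)^is\quad(0\le i\le M-2).$$
The last right side equals
$$x^2+(v-s^2)+(x-x_i)(x_{i+1}-x). \tag{9}$$

Suppose $0\le s\le\frac12$ and $v\ge s^2$. The $x_i$ increase with $i$ and lie in $[0,2M]$. For each admissible $x$, some product in (9) is nonnegative. Thus $0\le s_\ell\le\frac12$ and $v_\ell\ge s_\ell^2$.

If $v=s^2$, each of the $M$ points $(x,z)=(x_j,x_j^2)$ is feasible, since all products in (9) are then nonpositive. Different pairs $(j,s)$ give different values $x_j$. By induction, $v_\ell\ge s_\ell^2$ always holds, and $v_\rho=s_\rho^2$ is feasible at $M^\rho$ values $0\le\tau_1<\dots<\tau_{M^\rho}\le\frac12$ of $s_\rho$.

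Add the inequality $v_\rho\le1$, which successively bounds all the $v_\ell$. If $n$ is odd, add one more variable restricted to $[0,1]$. We obtain a polytope $C\subset\mathbb R^n$ defined by $f\le\rho(M+1)+3$ inequalities. It has interior points, because the stage inequalities can be satisfied strictly one stage after another, and they admit points with $v_\rho<1$.

The function $\psi(s)=\min\{v_\rho:\ s_\rho=s\}$, with the minimum taken over $C$, is piecewise affine. It satisfies $\psi(s)\ge s^2$, with equality at each $\tau_i$. So it has a kink at $\tau_i$ for $1<i<M^\rho$.

Choose an interior point of $C$ whose coordinates $(s_\rho,v_\rho)=(\bar s,\bar v)$ satisfy $\bar s<\tau_2$ and $\bar v<\tau_2^2$. Such points exist near a feasible point with coordinates $(\tau_1,\tau_1^2)$. Move the origin there, and write
$$C=\{w:a_j\cdot w\ge-1,\ j\le f\},\qquad \mu\cdot w=s_\rho-\bar s,\qquad \nu\cdot w=v_\rho-\bar v.$$
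Define
$$U_\varepsilon(t)=\min\{(\nu\cdot w)^2+\varepsilon|w|^2:\ w\in C,\ \mu\cdot w=t\}.$$
For $1<i<M^\rho$, near the positive number $\tau_i-\bar s$ we have $\psi(t+\bar s)>\bar v$. There $U_0(t)=(\psi(t+\bar s)-\bar v)^2$, which has a kink.

Fix disjoint neighborhoods of these $M^\rho-2$ kinks. As $\varepsilon\to0$, $U_\varepsilon\to U_0$ uniformly. A uniform limit of polynomials of degree at most two is again such a polynomial. So for some $\varepsilon>0$, $U_\varepsilon$ is not such a polynomial on any of the neighborhoods.

Put $\Sigma=\nu\nu^\top+\varepsilon I$. Let $\omega$ be uniform on the $n+1$ vertices of a regular simplex, with mean zero and identity covariance. Choose $\theta>0$ so small that $Z=\theta(\mu+\Sigma^{1/2}\omega)$ satisfies $w\cdot Z>-1$ for all $w\in C$.

For small $\delta$, Lemma 3 gives excess returns $X$ with mean $\theta\mu$, covariance $\theta^2\Sigma$ and feasible set exactly $C$. There is no arbitrage, since $C$ is bounded. The number of states is $f+n+1\le\rho(M+8)$. The frontier is $\theta^2U_\varepsilon(t/\theta)$, which has at least $M^\rho-2$ junctions. □

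**Theorem 3.** *Let $2\le n<m$, $k=m-n-1$ and $\rho=\min\{k+1,\lfloor n/2\rfloor\}$. Then*
$$\left(\max\left\{2,\frac{m}{6\rho}\right\}\right)^{\rho}\le N(m,n)\le\left(\frac{44m}{\rho}\right)^{\rho}.$$
*In particular, $\log N(m,n)=\Theta(\rho\log(m/\rho))$ with absolute constants. As $m\to\infty$, $N(m,n)=\Theta(m^{k+1})$ for fixed $k$, and $N(m,n)=\Theta(m^{\lfloor n/2\rfloor})$ for fixed $n$.*

**Proof.** *Upper bound.* It suffices to count essential sets.

Suppose $\rho=k+1$. For an essential $A$, take $t>0$ in $I_A$ and write $y(t)=(\lambda+\eta)_+$. Comparison with the constant $1$ in (2) gives $\lambda>1$. Decrease $\lambda$ slightly and divide by its new value. This yields a point of $1+L^\perp$ that is positive on $A$ and negative elsewhere.

Different essential sets therefore give different cells cut out by the coordinate hyperplanes in the $\rho$-dimensional space $1+L^\perp$. By Buck [18], $m$ hyperplanes cut $\mathbb R^\rho$ into at most $\sum_{i\le\rho}\binom mi$ cells. This sum is at most $(em/\rho)^\rho$.

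Suppose $\rho=\lfloor n/2\rfloor$. Different supports belong to different faces of $P$. By McMullen's upper bound theorem [19], $P$ has no more faces than the dual of the cyclic $n$-polytope with $m$ vertices. That dual is simple and has
$$\binom{m-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{m-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}\le2\binom m\rho$$
vertices, each lying in $2^n$ faces. Hence
$$N(m,n)\le2^{n+1}\binom m\rho\le\left(\frac{16em}{\rho}\right)^\rho\le\left(\frac{44m}{\rho}\right)^\rho.$$

*Lower bound.* We have $n\ge2\rho$ and $n+\rho\le m$. Lemma 5 with $D=\rho$ gives
$$N(m,n)\ge\lfloor n/\rho\rfloor^\rho\ge2^\rho.$$
If $\rho=k+1$, then $n=m-\rho\ge2m/3$. So $\lfloor n/\rho\rfloor\ge m/(3\rho)$, which suffices. If $m/\rho\le12$, the bound $2^\rho$ suffices.

In the remaining case, $\rho=\lfloor n/2\rfloor$ and $m/\rho>12$. Lemma 6 with $M=\lfloor m/\rho\rfloor-8$ gives
$$N(m,n)\ge M^\rho-1\ge(M-1)^\rho\ge\left(\frac m\rho-10\right)^\rho\ge\left(\frac{m}{6\rho}\right)^\rho.$$
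The final assertions follow from the two bounds and $m\ge3\rho$. □

**Remark 3.** An investor may implement the model by storing a list of efficient funds and interpolating linearly between neighbors. Such a list needs at least $N+1$ funds. In a complete market, $m$ funds always suffice, by the proof of Theorem 1. With one missing security, order $m^2$ may be needed. When $n$ and $k$ are both proportional to $m$, exponentially many may be needed.

## 7. Numerical examples

**Example 1 (recovering a complete market).** Let $V(t)=t^2+(t-1)_+^2$ on $[0,2]$. The proof of Theorem 1 gives
$$H_1=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad H_2=\begin{pmatrix}3&-3\\-3&5\end{pmatrix}.$$
A complete market has this frontier exactly when its kernel takes the values $3,\ \frac32,\ \frac13$ with probabilities $\frac16,\ \frac4{21},\ \frac9{14}$.

**Example 2 (a kink with one missing security).** Take four equally likely states and
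$$y=1+w_1(-3,3,-1,0)+w_2(7,-2,0,-1).$$
If $y-1\ge0$, the last two states give $w_1,w_2\le0$. The first two then force $w_2=0$ and $w_1=0$. So there is no arbitrage, and $k=1$.

The mean constraint is $w_2=t+w_1/4$. Under it,
$$\operatorname{Var}y=\tfrac{71}{32}w_1^2-\tfrac{27}{4}tw_1+\tfrac{25}{2}t^2,$$
and the drawdown constraint reads
$$\tfrac{4t-2}{5}\le w_1\le\min\left\{\tfrac{28t+4}{5},\,1,\,4-4t\right\}.$$
Thus $T=11/12$, and the optimum is $w_1=\min\{108t/71,\ 1,\ 4-4t\}$. The frontier is as follows.

| Range of $t$ | $V(t)$ | State at the floor inside the range |
|---|---|---|
| $[0,\frac{71}{108}]$ | $\frac{523}{71}t^2$ | none |
| $[\frac{71}{108},\frac34]$ | $\frac{25}{2}t^2-\frac{27}{4}t+\frac{71}{32}$ | 3 |
| $[\frac34,\frac{11}{12}]$ | $75t^2-98t+\frac{71}{2}$ | 4 |

At $t=3/4$, the left and right derivatives of $V$ are $12$ and $29/2$. The smoothness established in [15] can therefore fail as soon as one security is missing.

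## 8. Conclusion

For finite arbitrage-free markets with a risk-free security, a nonzero risk premium and a floor below the risk-free return, we have identified all possible efficient frontiers. Complete markets produce exactly the curves (3), and each such curve determines the distribution of the pricing kernel. General markets produce exactly the continuous convex piecewise quadratic curves satisfying (8). The worst-case number of segments is $(\Theta(m/\rho))^\rho$ for $n\ge2$. Its exact value is $m-1$ in complete markets. We have not determined its exact value, or its leading constant, in incomplete markets.
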